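# WHEN DOES ADAPTIVE DROPOUT DROP PURE NOISE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how much regularization is needed before learned dropout rates discard features that are pure noise. Zhai & Wang (2018) learn neuron-wise retain rates by penalizing a Rademacher bound built from $p$-norms of the weights, and interpret the input rates as feature importance. We append independent noise columns to an arbitrary dataset of $n$ samples and ask when their optimal retain rates are exactly zero. For wide ReLU networks and $O(\log n)$ real features, we find the worst-case threshold on the regularization weight up to logarithmic factors. With one hidden layer it is $n^{-1/2}$. With two or more it jumps to $n^{-1/(2p+2)}$, which is $n^{-1/6}$ for $p=2$ and does not decay polynomially for the default $p=\infty$. The jump comes from replacing the dropout masks by their means: averaging the loss over masks restores $n^{-1/2}$ at every fixed depth. Our lower bound also applies to the ordinary group lasso.

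## 1 INTRODUCTION

Dropout (Srivastava et al., 2014) keeps each neuron with a probability called its retain rate. Zhai & Wang (2018) turn these rates into trainable parameters by adding a bound on the Rademacher complexity to the loss. To update the rates, they use the weight-scaled network, in which every mask is replaced by its mean. In their experiments the border pixels of MNIST and the uninformative words of IMDB receive small rates, which suggests that the method selects features.

However, a complexity bound does not say which inputs an optimal network uses. A basic test of any feature selector is to append columns of random numbers, called probes, and check that they are discarded (Stoppiglia et al., 2003). The lasso passes this test once its penalty reaches the Rademacher scale $\sqrt{\log d/n}$, where $d$ is the input dimension. One might expect the same of a network penalized at that scale.

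In this paper, we show that this expectation is correct for one hidden layer and false for more. First, we prove that probes receive rate exactly zero above an explicit threshold, with no model for the labels and no upper limit on the width. Second, we construct a dataset on which the nonconvex problem without probes can be solved exactly at every depth. It shows that our exponent for deep networks is optimal. Third, we prove that sampled masks remove the dependence of the exponent on depth. Weight scaling therefore changes which features are selected.

Section 2 discusses earlier work. Section 3 states the results, Section 4 describes the hard dataset, and Section 5 concludes. The proofs are in the appendix.

## 2 RELATED WORKS

The closest results concern sparsity penalties on the input layer. Feng & Simon (2017) bound the rate at which irrelevant weights shrink. Dinh & Ho (2020) prove selection consistency of a two-stage adaptive group lasso for a fixed, correctly specified analytic network. They observe that the plain group lasso keeps noise features, and leave a rigorous analysis open. Luo & Halabi (2025) give finite-sample guarantees for concave group penalties under smoothness and local curvature conditions. Li et al. (2023) identify the variables of a two-layer ReLU model by thresholding a lasso estimate. Sardy et al. (2020) calibrate the penalty under the hypothesis that no feature matters.

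These works assume a generating model or conditions on the risk, and several allow correlated features, which we do not. Our guarantees hold for every dataset to which independent probes are appended. To our knowledge, matching bounds for this problem and their dependence on depth are new.

Several ingredients of our proofs come from elsewhere. Tsikouras et al. (2025) show, for smooth population objectives with Gaussian inputs, that trainable biases make noise inputs dispensable under arbitrarily weak regularization. We use a finite-sample form of this exchange of noise for bias. Products of parameters are known to induce concave penalties (Hoff, 2017), and LeJeune et al. (2021) connect adaptive dropout with sparsity penalties. We also use the path-norm rescaling of Neyshabur et al. (2015), the convex view of wide shallow networks (Bach, 2017), and a dual witness in the spirit of Wainwright (2009).

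## 3 NOISE PROBES UNDER RADEMACHER REGULARIZATION

Fix a dataset $(\mathbf u_i,y_i)_{i\le n}$ with $n\ge2$, $\mathbf u_i\in[-1,1]^s$ and $y_i\in\{0,1\}$. Draw probes $\mathbf z_1,\dots,\mathbf z_n$ independently from any distribution on $[-1,1]^m$. Put $\mathbf x_i=(\mathbf u_i,\mathbf z_i)$ and $d=s+m$. All probabilities refer to the probes. By conditioning, our upper bounds also cover random samples whose noise features are independent of $(\mathbf u,y)$.

An architecture has depth $L\ge2$ and widths $k^0=d,k^1,\dots,k^L=1$. With retain rates $\boldsymbol\theta^l\in[0,1]^{k^l}$ and $\phi(t)=\max(t,0)$, the weight-scaled network $f=f^L$ is

$$f^1=(\boldsymbol\theta^0\odot\mathbf x)\mathbf W^1+\mathbf b^1,\qquad f^l=\big(\boldsymbol\theta^{l-1}\odot\phi(f^{l-1})\big)\mathbf W^l+\mathbf b^l .$$

Let $1<p\le\infty$ and $1/p+1/q=1$, with $1/\infty=0$. Write $\mathbf W^l_j$ for the $j$-th column of $\mathbf W^l$. The objective is $\mathsf{Obj}=\mathsf{Loss}+\lambda\,\mathsf{Reg}$, where

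$$\mathsf{Loss}=\frac1n\sum_i\Big[\log\big(1+e^{f(\mathbf x_i)}\big)-y_if(\mathbf x_i)\Big],\qquad \mathsf{Reg}=\prod_{l=1}^L\|\boldsymbol\theta^{l-1}\|_1^{1/q}\max_j\|\mathbf W^l_j\|_p .$$

This is the two-class objective on which Zhai & Wang update their rates, with two changes. Their prefactors, including $2^L\sqrt{\log d/n}$, are absorbed into $\lambda$. We also include unpenalized biases, since otherwise a probe could stand in for a missing bias.

### 3.1 REJECTING THE PROBES

**Definition** A network is *probe-free* if its vector $\boldsymbol\theta^0_Z$ of probe rates is zero. Let $\mathsf{Obj}_0$ be the infimum of the objective over probe-free networks of the given architecture. The probes are *rejected* if every network with $\mathsf{Reg}>0$ and $\boldsymbol\theta^0_Z\ne0$ has $\mathsf{Obj}>\mathsf{Obj}_0$. They are *kept* if some network has $\mathsf{Obj}<\mathsf{Obj}_0$.

Networks with $\mathsf{Reg}=0$ are constant. So if the probes are rejected, every nonconstant global minimizer is probe-free. If they are kept, no global minimizer is. We write

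$$\tau=\frac{\|\boldsymbol\theta^0_Z\|_1}{\|\boldsymbol\theta^0\|_1},\qquad \epsilon=C\,2^L\sqrt{\frac{\log(2d/\eta)}{n}},$$

where $\eta\in(0,1)$. Throughout, $C$ and $c$ denote positive absolute constants.

**Theorem 3.1 (any depth).** *With probability at least $1-\eta$, the following holds for all widths and all $\lambda>0$. Every network with $\mathsf{Reg}>0$ and $\mathsf{Obj}\le\mathsf{Obj}_0$ has $\tau\le q\epsilon/\lambda$. The probes are rejected whenever*
$$\lambda>2\,(qs\epsilon)^{1/(p+1)} .$$

**Theorem 3.2 (one hidden layer).** *Let $L=2$. Suppose $k^1\ge n$ if $p=\infty$, and $k^1\ge5qs\,n^{1+p/2}$ otherwise. For each*
$$\lambda\ge C\sqrt{\frac{s\log(sn)+\log(2m/\eta)}{n}},$$
*the probes are rejected with probability at least $1-\eta$.*

### 3.2 THE PRICE OF A SECOND HIDDEN LAYER

The gap between these two bounds cannot be closed.

**Theorem 3.3.** *For every sufficiently large even $n$, there is a dataset with $s=(1+o(1))\log_2n$ features and the following property. Append one probe of uniform random signs. With probability at least $1-2/n$, the probe is kept simultaneously for all $1<p\le\infty$, all architectures with $L\ge3$, $k^1\ge n\log^2n$ and $k^2\ge2$, and all*
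$$0<\lambda\le c\,\min\Big\{\frac1s,\ (s^5n)^{-1/(2p+2)}\Big\}.$$

### 3.3 SAMPLED MASKS

Let $\mathbf r$ have independent Bernoulli entries with means $\boldsymbol\theta$. The *sampled-mask objective* is
$$\mathbb E_{\mathbf r}\,\mathsf{Loss}\big(f(\cdot\,;\mathbf W,\mathbf b,\mathbf r)\big)+\lambda\,\mathsf{Reg}(\mathbf W,\boldsymbol\theta).$$
Its first term is the loss of ordinary dropout training. We define rejecting and keeping for it in the same way.

**Theorem 3.4.** *With probability at least $1-\eta$, for all widths and all $\lambda>q(s+1)\epsilon$, the sampled-mask objective rejects the probes.*

**Corollary 3.5.** *Fix $L$ and $p$. Let $n$ be large and even, with widths as in Theorem 3.2 or 3.3. Let $\lambda_n^*$ be the infimum of those $\lambda_0$ such that each $\lambda\ge\lambda_0$ rejects the probes with probability at least $1/2$, for every dataset with $s\le2\log_2n$ and every probe distribution with $m\le n$. Up to factors polylogarithmic in $n$, the value of $\lambda_n^*$ is given by Table 1.*

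| Objective | $L=2$ | $L\ge3$ |
|---|---|---|
| Weight scaling, general $p$ | $n^{-1/2}$ | $n^{-1/(2p+2)}$ |
| Weight scaling, $p=2$ | $n^{-1/2}$ | $n^{-1/6}$ |
| Weight scaling, $p=\infty$ | $n^{-1/2}$ | $1$ |
| Sampled masks, any $p$ | $n^{-1/2}$ | $n^{-1/2}$ |

Table 1: Regularization weight needed to reject pure noise.

The jump concerns exact zeros. By Theorem 3.1, the share $\tau$ given to noise is already small when $\lambda\gg\epsilon$.

## 4 A DATASET ON WHICH THE PROBE SURVIVES

Let $s$ be the least multiple of $4$ with $\binom s{s/2}\ge n$. Set
$$K=\frac s2,\qquad h=\frac1{4s},\qquad T=21\Big\lfloor\frac n{168s}\Big\rfloor,\qquad N=\frac{n-4sT}2\in\Big[\frac n4,\frac n2\Big].$$
The dataset of Theorem 3.3 has three parts.

i: *Outer anchors.* Each point $\pm\mathbf e_j$, $j\le s$, appears $T$ times, and a fraction $6/7$ of its copies have label $1$.

ii: *Inner anchors.* Each point $\pm\mathbf e_j/2$ appears $T$ times, and a fraction $2/3$ of its copies have label $1$.

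iii: *Twins.* For $N$ distinct sets $I\subset\{1,\dots,s\}$ of size $K$, the point $h\mathbf 1_I$ appears once with each label.

The proof follows a simple idea. The anchors determine the optimal value of $\mathsf{Reg}$. One optimal probe-free network places every twin at the kink of a second-layer neuron. Changing the first-layer biases costs nothing, and it can move the twins by about $n^{-1/2}$ in directions prescribed by the random probe. The network can then listen to the probe where it agrees with the labels and ignore it where it disagrees.

A probe with rate $t$ and weights $t^{1/p}$ costs about $\lambda t$ and gains about $t^{1+1/p}$. At $t^{1+1/p}\approx n^{-1/2}$, the gain exceeds the cost when $\lambda\lesssim n^{-1/(2p+2)}$.

For $p=\infty$, the range $\lambda\le c/s$ covers all useful weights up to a constant factor. Once $\lambda\ge1/s$, no probe-free network beats the best constant on this dataset. Section 6.6 proves this. It also shows that the example survives small perturbations of the points and applies to the group lasso.

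## 5 CONCLUSION

Learned retain rates discard independent noise, but the regularization this requires depends on depth and on how the masks are handled. Under weight scaling, a second hidden layer raises the threshold from $n^{-1/2}$ to $n^{-1/(2p+2)}$. A finite $p$ keeps the threshold polynomially small, and sampled masks bring it back to the Rademacher scale.

Our results concern global optima, and the lower bound uses a worst-case dataset. We leave open the behavior of local search, the threshold for samples from one fixed distribution, and the variant in which the outputs are averaged over masks before the loss is applied.

## 6 APPENDIX

Let $\sigma_i$ be independent uniform signs. We use three standard facts.

**(F1)** If each $\psi_i$ is $1$-Lipschitz with $\psi_i(0)=0$, then $\mathbb E\sup_{\mathbf t\in A}|\sum\sigma_i\psi_i(t_i)|\le2\,\mathbb E\sup_{\mathbf t\in A}|\sum\sigma_it_i|$ (Ledoux & Talagrand, 1991, Theorem 4.12).

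**(F2)** For $\mathbf x_i\in[-1,1]^d$, we have $\mathbb E\|\frac1n\sum\sigma_i\mathbf x_i\|_\infty\le\sqrt{2\log(2d)/n}$ (Shalev-Shwartz & Ben-David, 2014, Lemma 26.11).

**(F3)** Consider a family of averages $\frac1n\sum g_i(\mathbf z_i)$ in which each $g_i$ has oscillation at most $2$. By symmetrization and McDiarmid's inequality, with probability at least $1-\eta$ all of them lie within $2\,\mathbb E\sup|\frac1n\sum\sigma_ig_i(\mathbf z_i)|+\sqrt{2\log(1/\eta)/n}$ of their means.

### 6.1 FREEZING THE PROBES

For an input-to-output path $\pi$, let $\Theta_\pi$ and $W_\pi$ be the products of the rates and of the weights along it. The path norm is $P=\sum_\pi\Theta_\pi|W_\pi|$. Let $P_Z$ be the part of this sum over paths that start at a probe.

Assume $\mathsf{Reg}>0$ and put $B^l=\max_j\|\mathbf W_j^l\|_p$. For $p<\infty$, summing one layer at a time gives $\sum_\pi|W_\pi|^p\le\prod_l(B^l)^p$, and we define
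$$w=\frac{\sum_{\pi\text{ from a probe}}|W_\pi|^p}{\prod_l(B^l)^p}\in[0,1],\qquad\delta=\frac\tau q+\frac wp .$$
For $p=\infty$, put $\delta=\tau$.

**Lemma 6.1.** *(a) $P\le\mathsf{Reg}$ and $P_Z\le\delta\,\mathsf{Reg}$. If $p<\infty$, then also $P_Z\le(2s\tau)^{1/p}\delta\,\mathsf{Reg}$.*

*(b) For each $\boldsymbol\zeta\in[-1,1]^m$, the function $f_{\boldsymbol\zeta}(\mathbf u)=f(\mathbf u,\boldsymbol\zeta)$ is computed by a probe-free network with the same architecture, the same rates on the real features, and regularizer at most $(1-\delta)\mathsf{Reg}$.*

*Proof.* (a) For $p=\infty$, use $|W_\pi|\le\prod_lB^l$ and sum $\Theta_\pi$ over the paths. For $p<\infty$, apply Hölder's inequality over the paths, together with $\|\boldsymbol\theta\|_q^q\le\|\boldsymbol\theta\|_1$. This gives $P\le\mathsf{Reg}$ and
$$\frac{P_Z}{\mathsf{Reg}}\le w^{1/p}\frac{\|\boldsymbol\theta_Z^0\|_q}{\|\boldsymbol\theta^0\|_1^{1/q}}\le w^{1/p}\tau^{1/q}\le\delta .$$
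The last claim follows at once if $\tau>1/2$. If $\tau\le1/2$, then $\|\boldsymbol\theta^0\|_1\le2s$. Since $\|\boldsymbol\theta^0_Z\|_q\le\tau\|\boldsymbol\theta^0\|_1$, the ratio of norms above is at most $\tau(2s)^{1/p}=\tau^{1/q}(2s\tau)^{1/p}$.

(b) Add the contribution of $\boldsymbol\zeta$ to $\mathbf b^1$, and set the probe rates and probe weights to zero. This multiplies $\|\boldsymbol\theta^0\|_1$ by $1-\tau$, which settles $p=\infty$.

For $p<\infty$, put $a^0_i=1$ and $(a^l_j)^p=\sum_i(a_i^{l-1})^p|W^l_{ij}|^p$ in the new network. A hidden neuron with $a_j^l=0$ is constant, so we absorb it into the next biases and set its weights to zero. For every other hidden neuron, divide its incoming weights and bias by $a^l_j$, and multiply its outgoing weights by $a_j^l$.

The function and the rates are unchanged. Hidden columns now have $p$-norm at most $1$, and the output column has norm $a^L_1\le(1-w)^{1/p}\prod_lB^l$. By the weighted AM–GM inequality, the regularizer is at most $(1-\tau)^{1/q}(1-w)^{1/p}\,\mathsf{Reg}\le(1-\delta)\mathsf{Reg}$. $\square$

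Let $\boldsymbol\zeta$ be a fresh draw from the probe distribution, and define
$$G(f)=\mathbb E_{\boldsymbol\zeta}\,\mathsf{Loss}(f_{\boldsymbol\zeta})-\mathsf{Loss}(f).$$
If $\mathsf{Obj}(f)\le\mathsf{Obj}_0$, then $f$ is at least as good as every $f_{\boldsymbol\zeta}$. Averaging over $\boldsymbol\zeta$ gives
$$\lambda\delta\,\mathsf{Reg}\le G(f).\tag{1}$$
The loss is $1$-Lipschitz and $|f(\mathbf u,\mathbf z)-f(\mathbf u,\boldsymbol\zeta)|\le2P_Z$, so $G(f)\le2P_Z$. If in addition $\tau>0$, then (1) and Lemma 6.1(a) give
$$\lambda\le2\quad(p=\infty),\qquad\qquad\tau\ge\frac{(\lambda/2)^p}{2s}\quad(p<\infty).\tag{2}$$

### 6.2 PROOF OF THEOREM 3.1

**Lemma 6.2.** *With probability at least $1-\eta$, every network of depth $L$ satisfies $G(f)\le\epsilon P$.*

*Proof.* Let $\mathcal G_1=\{\mathbf x\mapsto\mathbf v\cdot\mathbf x:\|\mathbf v\|_1\le1\}$. Let $\mathcal G_{l+1}$ be the absolutely convex hull of the functions $\phi(g+b)-\phi(b)$ with $g\in\mathcal G_l$ and $b\in\mathbb R$. All these functions are bounded by $1$ on the cube. Hence we may restrict to $|b|\le1$, and taking $b=1$ shows $\mathcal G_l\subset\mathcal G_{l+1}$. By homogeneity and induction on the layers, $f=f(0)+Pg$ for some $g\in\mathcal G_L$.

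Fix $\mathbf a\in\{0,1\}^n$ and let $R_l=\mathbb E\sup_{g\in\mathcal G_l}|\frac1n\sum\sigma_ia_ig(\mathbf x_i)|$. Facts (F2) and (F1) give
$$R_1\le\sqrt{2\log(2d)/n},\qquad R_{l+1}\le2R_l+3/\sqrt n .$$
Thus $R_{L+1}\le2^L(R_1+3/\sqrt n)$. By (F3), with probability at least $1-\eta$,
$$\sup_{g\in\mathcal G_{L+1}}\Big|\frac1n\sum_ia_i\big(\mathbb Eg(\mathbf u_i,\boldsymbol\zeta)-g(\mathbf x_i)\big)\Big|\le\frac\epsilon2$$
for both $a_i\equiv1$ and $a_i=y_i$.

We have $\log(1+e^f)=\mathbb E\,\phi(f-\xi)$ for a standard logistic variable $\xi$. Both $f$ and each $\phi(f-\xi)$ equal a constant plus $P$ times a member of $\mathcal G_{L+1}$. Constants cancel in $G(f)$, so each of the two terms of the loss contributes at most $\epsilon P/2$. $\square$

On this event, (1) and $P\le\mathsf{Reg}$ give $\tau\le q\delta\le q\epsilon/\lambda$. If $\tau>0$, combining this with (2) gives $\lambda\le2(qs\epsilon)^{1/(p+1)}$. This proves the theorem. $\square$

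### 6.3 PROOF OF THEOREM 3.2

By the choice of $C$, we have $\lambda\ge2/\sqrt n$. Put $\kappa=0$ if $p=\infty$ and $\kappa=n/(k^1-n)$ otherwise, and let $\lambda'=(1+\kappa)\lambda$. We identify functions with their values on the sample, and use $\langle\mathbf a,\mathbf a'\rangle=\frac1n\sum a_ia_i'$ with its norm $\|\cdot\|$.

**A convex problem.** For $\boldsymbol\mu\in[0,1]^s$, let $\mathcal N_{\boldsymbol\mu}$ consist of the neurons $\mathbf u\mapsto\phi((\boldsymbol\mu\odot\mathbf v)\cdot\mathbf u+b)$ with $\|\mathbf v\|_p\le1$ and $b\in\mathbb R$. Define
$$J_{\boldsymbol\mu}=\inf\Big\{\mathsf{Loss}\Big(a_0+\sum_{j\ge1}a_j\psi_j\Big)+\lambda'A\ :\ \psi_j\in\mathcal N_{\boldsymbol\mu},\ \sum_{j\ge1}|a_j|\le A\Big\},$$
where the sums are finite.

To rates $\boldsymbol\vartheta$ on the real features we associate $\boldsymbol\mu=\boldsymbol\vartheta/\|\boldsymbol\vartheta\|_1^{1/q}\in[0,1]^s$, with $\boldsymbol\mu=0$ if $\boldsymbol\vartheta=0$. By Hölder's inequality, a probe-free network with these rates is such a sum with $A=\mathsf{Reg}$.

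Conversely, every such sum is matched on the sample by a probe-free network with $\mathsf{Reg}\le(1+\kappa)A$. This is clear for constant sums. Otherwise, eliminate linear dependences to leave at most $n$ terms without increasing $\sum|a_j|$. Use input rates $\boldsymbol\vartheta$ and first-layer columns $\mathbf v_j/\|\boldsymbol\vartheta\|_1^{1/q}$.

- For $p=\infty$, give neuron $j$ the rate $|a_j|/A$ and the output weight $\pm A$.
- For $p<\infty$, let $A'=A/(k^1-n)$. Use $\lceil|a_j|/A'\rceil$ copies of neuron $j$, with output weights $\pm A'$ and rates summing to $|a_j|/A'$. This needs at most $k^1$ neurons and gives $\mathsf{Reg}\le k^1A'=(1+\kappa)A$.

Hence, for every $\boldsymbol\mu$ associated with some $\boldsymbol\vartheta$,
$$\mathsf{Obj}_0\le J_{\boldsymbol\mu}.\tag{3}$$

**Its dual.** Let $Q=\prod_i[y_i-1,y_i]$ and $\mathcal H(\boldsymbol\rho)=\frac1n\sum H(y_i-\rho_i)$, where $H$ is the binary entropy in nats. Then
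$$\mathsf{Loss}(f)=\max_{\boldsymbol\rho\in Q}\big[\mathcal H(\boldsymbol\rho)-\langle\boldsymbol\rho,f\rangle\big].\tag{4}$$
Moreover, $\mathcal H(0)=0$, $0\le\mathcal H\le1$, and $\mathcal H$ is $4$-strongly concave.

The feasible pairs $(f,A)$ form a convex cone in $\mathbb R^{n+1}$, and $Q$ is compact and convex. The function $\mathcal H(\boldsymbol\rho)-\langle\boldsymbol\rho,f\rangle+\lambda'A$ is continuous, concave in $\boldsymbol\rho$ and affine in $(f,A)$. The minimax theorem (Sion, 1958) lets us exchange the infimum and the maximum, which gives $J_{\boldsymbol\mu}=\max_{D_{\boldsymbol\mu}}\mathcal H$ with
$$D_{\boldsymbol\mu}=\{\boldsymbol\rho\in Q:\langle\boldsymbol\rho,1\rangle=0,\ |\langle\boldsymbol\rho,\psi\rangle|\le\lambda'\text{ for all }\psi\in\mathcal N_{\boldsymbol\mu}\}.$$
Let $\boldsymbol\rho_{\boldsymbol\mu}$ be the unique maximizer. It does not depend on the probes.

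Suppose $\|\boldsymbol\mu-\boldsymbol\mu'\|_1\le n^{-2}$. Corresponding neurons then differ by at most $n^{-2}\le\lambda'/n$. With $t=1-1/n$, it follows that $tD_{\boldsymbol\mu}\subset D_{\boldsymbol\mu'}$ and $tD_{\boldsymbol\mu'}\subset D_{\boldsymbol\mu}$. By concavity,
$$\mathcal H(t\boldsymbol\rho_{\boldsymbol\mu})\ge tJ_{\boldsymbol\mu}\ge t^2J_{\boldsymbol\mu'}\ge J_{\boldsymbol\mu'}-2/n .$$
Strong concavity gives $2\|t\boldsymbol\rho_{\boldsymbol\mu}-\boldsymbol\rho_{\boldsymbol\mu'}\|^2\le2/n$, so $\|\boldsymbol\rho_{\boldsymbol\mu}-\boldsymbol\rho_{\boldsymbol\mu'}\|\le2/\sqrt n$. The vectors $\boldsymbol\rho_{\boldsymbol\mu}$ therefore have a $2/\sqrt n$-net of size at most $(sn^2+1)^s$.

**The effect of the probes.** For $\|\boldsymbol\beta\|_1\le1$ and $g_i=\mathbf v\cdot\mathbf u_i+b$, with $(\mathbf v,b)$ arbitrary, let
$$Y(\boldsymbol\rho,\mathbf g,\boldsymbol\beta)=\frac1n\sum_i\rho_i\big[\phi(g_i+\boldsymbol\beta\cdot\mathbf z_i)-\mathbb E\,\phi(g_i+\boldsymbol\beta\cdot\boldsymbol\zeta)\big].$$
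The bracket is bounded by $2$, is $2$-Lipschitz in $g_i$, and is unchanged when $g_i$ is clipped to $[-1,1]$.

Clip each $g_i$ and round it down to a multiple of $1/n$. The result is determined by the signs of $n(2n+1)$ affine functions of $(\mathbf v,b)\in\mathbb R^{s+1}$, so it takes at most $(Cn^2)^{s+1}$ values. For fixed $\boldsymbol\rho$ and $\mathbf g$, facts (F1)–(F3), applied to the maps $t\mapsto\rho_i(\phi(g_i+t)-\phi(g_i))$, give
$$\sup_{\boldsymbol\beta}|Y|\le4\sqrt{2\log(2m)/n}+\sqrt{2\log(1/\eta')/n}$$
with probability at least $1-\eta'$.

Take a union bound over the net and the rounded vectors. The two approximations cost at most $4/\sqrt n+2/n$. So with probability at least $1-\eta$, for all $\boldsymbol\mu,\mathbf v,b,\boldsymbol\beta$,
$$|Y(\boldsymbol\rho_{\boldsymbol\mu},\mathbf g,\boldsymbol\beta)|\le\epsilon':=C'\sqrt{\frac{s\log(sn)+\log(2m/\eta)}n},\tag{5}$$
where $C'$ is absolute. We take $C>2C'$ in the theorem.

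**Conclusion.** Suppose that (5) holds and that $f$ has $\mathsf{Reg}>0$, $\tau>0$ and $\mathsf{Obj}(f)\le\mathsf{Obj}_0$. Then $\kappa\le\delta/2$. This is trivial for $p=\infty$. For $p<\infty$, it follows from the width assumption, because (2) gives $\delta\ge n^{-p/2}/(2qs)$.

Let $\boldsymbol\mu$ be associated with the real-feature rates of $f$. Lemma 6.1(b) and the definition of $D_{\boldsymbol\mu}$ give $\langle\boldsymbol\rho_{\boldsymbol\mu},f_{\boldsymbol\zeta}\rangle\le\lambda'(1-\delta)\mathsf{Reg}$. By homogeneity, (5) applies to each hidden neuron and gives
$$\langle\boldsymbol\rho_{\boldsymbol\mu},f-\mathbb Ef_{\boldsymbol\zeta}\rangle\le\epsilon'P_Z\le\epsilon'\delta\,\mathsf{Reg}.$$
Using (4) and then (3),
$$\mathsf{Obj}(f)\ge J_{\boldsymbol\mu}+\big[\lambda-\lambda'(1-\delta)-\epsilon'\delta\big]\mathsf{Reg}\ge\mathsf{Obj}_0+\Big(\frac\lambda2-\epsilon'\Big)\delta\,\mathsf{Reg}>\mathsf{Obj}_0 .$$
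This is a contradiction. $\square$

### 6.4 PROOF OF THEOREM 3.3

We use the dataset of Section 4. For large $n$, we have $n/T\le9s$. Stirling's formula gives $s=(1+o(1))\log_2n$ and $M:=K2^s=O(ns^{3/2})$, so $M\le k^1$.

**A lower bound for all probe-free networks.** Define
$$\Lambda(f)=2\sum_{j=1}^s\sum_\pm\big[f(\pm\mathbf e_j)-f(\pm\mathbf e_j/2)\big].$$
Let $P_j^+$ and $P_j^-$ be the sums of $\Theta_\pi|W_\pi|$ over the paths from input $j$ with $W_\pi>0$ and $W_\pi<0$, respectively. Almost everywhere, the derivative of $t\mapsto f(t\mathbf e_j)$ is a sum of $\Theta_\pi W_\pi$ over some of these paths, so it lies in $[-P_j^-,P_j^+]$. Integrating over $[1/2,1]$ and $[-1,-1/2]$ gives $\Lambda(f)\le P\le\mathsf{Reg}$. Therefore
$$\mathsf{Obj}(f)\ge\mathsf{Loss}(f)+\lambda\Lambda(f).\tag{6}$$

The right side is a separable convex function of the values of $f$ at the distinct data points. It is minimized by the value $0$ at every twin and by the values
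$$F_{\rm out}=\operatorname{logit}\Big(\frac67-\frac{2\lambda n}T\Big),\qquad F_{\rm in}=\operatorname{logit}\Big(\frac23+\frac{2\lambda n}T\Big)$$
at the outer and inner anchors.

Put $\alpha=4(F_{\rm out}-F_{\rm in})$ and $\Gamma=\frac12-2F_{\rm in}/\alpha$. At $\lambda=0$, we have $\alpha=4\log3\approx4.39$ and $\Gamma\approx0.185$. Since $2\lambda n/T\le18c$, a small enough $c$ ensures
$$4\le\alpha\le5,\qquad\tfrac18\le\Gamma\le\tfrac15 .$$

**A network that attains it.** For $\nu=1,\dots,K$, let $b_\nu=h(2\nu-1-K)$. These numbers are symmetric about $0$ and satisfy $|b_\nu|\le1/8$. Define
$$g(\mathbf u)=\frac1M\sum_{\mathbf v\in\{\pm1\}^s}\sum_{\nu=1}^K\phi(\mathbf v\cdot\mathbf u-b_\nu).$$
Then $g=1/2$ at the outer anchors and $g=1/4$ at the inner anchors.

By permutation symmetry, $g$ takes a common value $g_0$ at all twins. The average of $\phi(\pm X\pm b)$ over the four signs is $\frac12\max(|X|,|b|)$. Since $|\mathbf v\cdot\mathbf u|\le1/8$ at a twin, we get $0\le g_0\le1/16$. Put $g_1=\Gamma-g_0$, so that $g_0\le g_1\le1/5$, and let
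$$f^*=\frac\alpha2\big[\phi(g-g_0)+\phi(g-g_1)\big].$$
This function takes the values $0$, $F_{\rm in}$ and $F_{\rm out}$ found above, and $\Lambda(f^*)=s\alpha$.

Give rate $1$ to the inputs and neurons used by $f^*$, and set all other rates and weights to zero. The first three factors of $\mathsf{Reg}$ are $s$, $1$ and $\alpha$. Since $f^*\ge0$, each further layer passes it through one neuron with factor $1$. Thus $\mathsf{Reg}(f^*)=s\alpha=\Lambda(f^*)$, and (6) shows that
$$\mathsf{Obj}(f^*)=\mathsf{Obj}_0 .$$

**A likely event.** Let $z_I^1$ and $z_I^0$ be the probe values on the copies of twin $I$ with labels $1$ and $0$. Put $\Delta_I=(z_I^1-z_I^0)/2$ and $\chi_I(\mathbf v)=\prod_{j\in I}v_j$. Consider the following conditions.

- (E1) $|\sum_I\Delta_I\chi_I(\mathbf v)|\le2\sqrt{sn}$ for all $\mathbf v\in\{\pm1\}^s$.
- (E2) $\Delta_I=1$ for at least $n/20$ twins.
- (E3) In each of the four groups of anchor samples (inner or outer, label $0$ or $1$), the sum of the probe values has magnitude at most $n/1000$.

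By Hoeffding's inequality, (E1) fails with probability at most $2^{s+1}e^{-4s}\le1/n$. The expected count in (E2) is $N/4\ge n/16$, so (E2) and (E3) fail with probability $e^{-\Omega(n)}$. These conditions do not involve $\lambda$, $p$ or the architecture. Assume that they hold.

**A better network.** Let
$$\gamma=\frac1{16s^{5/2}\sqrt n},\qquad t=(2\gamma)^{1/(1+1/p)},\qquad\beta_{\mathbf v}=s\gamma\sum_I\Delta_I\chi_I(\mathbf v).$$
Give the probe the rate $t$, and the weight $t^{1/p}$ into each of the $M$ first-layer neurons. Shift the biases so that neuron $(\mathbf v,\nu)$ receives
$$\mathbf v\cdot\mathbf u-b_\nu+(-1)^\nu\beta_{\mathbf v}+2\gamma z .$$
Leave the other layers unchanged, and call the resulting functions $\tilde g$ and $\tilde f$. The first factor of the regularizer becomes $(s+t)^{1/q}(s+t)^{1/p}=s+t$. Hence
$$\mathsf{Reg}(\tilde f)=\mathsf{Reg}(f^*)+\alpha t.\tag{7}$$

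By (E1), $|\beta_{\mathbf v}|\le h/2$, and also $2\gamma<h/2$. At an anchor, every original first-layer pre-activation has magnitude at least $3/8$. At twin $I$, it equals $h(2S-2\nu+1)$, where $S=\#\{j\in I:v_j=1\}$, and so has magnitude at least $h$. Therefore no first-layer neuron changes its activation status on any sample.

The map $(\mathbf v,\nu)\mapsto(-\mathbf v,K+1-\nu)$ negates the original pre-activation. So exactly half of the neurons are active on each sample, and the probe adds $\gamma z$ to $g$.

At an anchor, the $K$ neurons with a given $\mathbf v$ are all active or all inactive. Since $K$ is even, their bias shifts cancel. At twin $I$, the active ones are those with $\nu\le S$, and
$$\sum_{\nu\le S}(-1)^\nu=\frac{(-1)^S-1}2=\frac{\chi_I(\mathbf v)-1}2 .$$
The characters $\chi_I$ are orthonormal with mean zero, so the shifts add
$$\frac1{2K}\,2^{-s}\sum_{\mathbf v}\beta_{\mathbf v}\big(\chi_I(\mathbf v)-1\big)=\gamma\Delta_I .$$
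In summary, $\tilde g=g+\gamma z$ at the anchors, and $\tilde g=g_0+\gamma(\Delta_I+z)$ at twin $I$.

At the anchors, both second-layer neurons stay active, so $\tilde f=f^*+\alpha\gamma z$. At the twins, $0\le\tilde f\le2\alpha\gamma$, and there are three cases.

- If $\Delta_I=1$, the copy with label $1$ has output at least $\alpha\gamma$, and the other has output $0$.
- If $\Delta_I=-1$, both outputs are $0$.
- If $\Delta_I=0$, the two outputs are equal.

Expand the loss around $f^*$. Its derivative is $\frac12-y$ at the twins. On each anchor group, the derivative is constant and has magnitude at most $1$. The second derivative is at most $1/4$ everywhere. By (E2) and (E3), for large $n$,
$$\mathsf{Loss}(\tilde f)-\mathsf{Loss}(f^*)\le-\frac{\alpha\gamma}{40}+\frac{\alpha\gamma}{250}+\frac{\alpha^2\gamma^2}2\le-\frac{\alpha\gamma}{50}.$$

Finally, for small $c$,
$$\lambda\le c\,(s^5n)^{-1/(2p+2)}\le\frac{(2\gamma)^{1/(p+1)}}{200},$$
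so $\lambda t\le\gamma/100$. Together with (7), this gives
$$\mathsf{Obj}(\tilde f)\le\mathsf{Obj}_0-\frac{\alpha\gamma}{100}\le\mathsf{Obj}_0-\frac\gamma{25}.\tag{8}$$
The probe is kept. $\square$

### 6.5 PROOFS OF THEOREM 3.4 AND COROLLARY 3.5

*Proof of Theorem 3.4.* Work on the event of Lemma 6.2, and let $\mathsf{Obj}_0$ refer to the sampled-mask objective. Take a network with $\mathsf{Reg}>0$ and $\boldsymbol\theta_Z^0\ne0$.

Suppose first that all probe rates are $0$ or $1$, so that $\tau\ge1/(s+1)$. Move the contribution of a fresh draw $\boldsymbol\zeta$ into $\mathbf b^1$, and set the probe rates to zero. The regularizer decreases by at least $(\tau/q)\,\mathsf{Reg}$. On average over $\boldsymbol\zeta$, the loss increases by
$$\mathbb E_{\mathbf r}\,G\big(f(\cdot\,;\mathbf W,\mathbf b,\mathbf r)\big)\le\epsilon\,\mathbb E_{\mathbf r}P(\mathbf W,\mathbf r)=\epsilon P(\mathbf W,\boldsymbol\theta)\le\epsilon\,\mathsf{Reg}.$$
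Since $\lambda>q(s+1)\epsilon$, the original objective exceeds $\mathsf{Obj}_0$.

For general probe rates, replace $\boldsymbol\theta^0_Z$ by a random binary vector with independent entries and mean $\boldsymbol\theta^0_Z$. The expected loss is unchanged. By concavity, the expected regularizer does not increase. The zero outcome has objective at least $\mathsf{Obj}_0$. The nonzero outcomes have positive total probability, and each has objective greater than $\mathsf{Obj}_0$ by the first case. $\square$

*Proof of Corollary 3.5.* The four theorems give everything except the lower bound of order $n^{-1/2}$. For this, take $\mathbf u_i=0$, balanced labels and one random sign probe, so that $\mathsf{Obj}_0=\log2$.

Every architecture computes $f=az$ with binary rates and $\mathsf{Reg}=|a|$, by passing $z+1$ through one neuron per layer. Taking $a$ small and of the appropriate sign, both objectives keep the probe when $|\frac1n\sum(\frac12-y_i)z_i|>\lambda$. For $\lambda\le1/(20\sqrt n)$ and large $n$, the central limit theorem shows that this has probability above $0.9$. $\square$

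### 6.6 FURTHER PROPERTIES OF THE HARD DATASET

**The range of useful weights.** Every feature satisfies $\frac1n\sum_i|u_{ij}|\le3T/n+h\le1/s$. So a probe-free network has $\frac1n\sum_i|f(\mathbf u_i)-f(0)|\le P/s\le\mathsf{Reg}/s$. For $\lambda\ge1/s$, the constant $f(0)$ is therefore at least as good as $f$.

**Repeated points are not essential.** Move each $\mathbf u_i$ by at most $\omega<\min\{\lambda,\gamma/(400s)\}$ in the maximum norm. The loss of any network changes by at most $\omega\,\mathsf{Reg}$. The new $\mathsf{Obj}_0$ is thus at least the old probe-free optimum at weight $\lambda-\omega$. That optimum is attained with $\mathsf{Reg}\le5s$, so $\mathsf{Obj}_0$ falls by at most $5s\omega$. Meanwhile, $\mathsf{Obj}(\tilde f)$ rises by at most $5(s+1)\omega$. By (8), the probe is still kept.

**The group lasso.** Fix all rates at $1$, constrain $\|\mathbf W^l\|_F\le1$ for $l\ge2$, and replace $\mathsf{Reg}$ by the sum of the Euclidean norms of the rows of $\mathbf W^1$. By the Cauchy–Schwarz inequality, this penalty is at least $P$. So (6) holds for every network whose probe row is zero.

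Take $f^*$ and $\tilde f$ for $p=\infty$, with the rates absorbed into the weights. Their row norms sum to $s\sqrt M$ and $(s+t)\sqrt M$. The next two layers have Frobenius norms $\sqrt{2/M}$ and $\alpha/\sqrt2$. After these layers are rescaled to norm $1$, the penalties are $s\alpha$ and $(s+t)\alpha$, exactly as before. Hence, under (E1)–(E3) and for all $0<\lambda\le c/s$, every global minimizer of the group lasso objective selects the probe.
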